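# Decomposition Attacks Without Role Exchangeability: A Sharp Retry Threshold for Stateful Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition attack obtains the pieces of a harmful task through requests that ordinary users also send. For attackers with unlinkable identities, Sun et al. derived the exact tradeoff between attack success and benign denial. Their theorem assumes that tasks share no operations and that attack and benign requests are exchangeable given the entire history. Exchangeability excludes two signals that a monitor would use: attack requests add to the traffic, and they may imitate it imperfectly. We ask how much these signals are worth. For Poisson benign arrivals, we remove both assumptions. Suppose the attacker's imitation has likelihood-ratio distortion $K$, and it can run $m$ request workflows per operation. If $m\ge K$ and there is no deadline, the exact frontier for every task catalogue is that of randomized static blocking. If $m<K$, a defender can beat static blocking by a constant. Under a deadline, let $N$ measure the benign traffic available as cover. With perfect imitation and one attempt, the largest advantage of a stateful defense is $\Theta(N^{-1/2})$. One more attempt reduces it to $e^{-\Theta(N)}$, and the exponential rate holds for every fixed $m>K$. Explicit defenses attain these rates.

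## 1 Introduction

A service that refuses a harmful task may still answer each of its parts. If the parts arrive through identities that the service cannot link, no account history contains the task. The service can nevertheless keep global state. It can count requests for each operation, notice that complementary operations were requested close together, and compare each request with ordinary traffic.

Sun et al. [1] give the closest known limit on such defenses. Let $R$ be a retry limit common to attackers and benign users, and let $\beta$ be the permitted fraction of blocked benign requests. Let $d$ be the sum, over tasks, of the smallest benign traffic share of a necessary operation. Their Theorem 2 states that the least achievable worst-task attack success rate (ASR) is

$$\max\Big\{0,\ 1-\frac{\beta}{d\{R-(R-1)\beta\}}\Big\}. \tag{1}$$

The theorem has two structural hypotheses. Tasks must use disjoint operations. Requests must also satisfy *reached-history role exchangeability*: swapping an attack request with a benign one changes nothing that the defender can observe.

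Exchangeability holds when an evaluator relabels requests in a fixed trace. An actual attacker adds requests to the trace, needs several of them before a deadline, and writes them with its own generator. Each of these can leak its role. We therefore study the frontier when the defender may use all of this evidence.

**Theoretical analysis.** We compare an unrestricted causal defender with *static blocking*, which privately draws a set of operations once and always refuses them. Three parameters govern the comparison. The attacker may run $m$ workflows per operation, where a workflow is one user's sequence of up to $R$ attempts. The distortion $K\ge1$ measures how poorly it imitates benign workflows. The cover $N$ grows linearly with the deadline and with the benign arrival rates. For fixed $m$ and $K$, we obtain the following picture.

| Workflows per operation | Largest advantage over static blocking |
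|---|---|
| $m<K$ | A positive constant, even without a deadline |
| $m=K$ | $O(N^{-1/2})$, and $\Theta(N^{-1/2})$ when $K=1$ |
| $m>K$ | $e^{-\Theta(N)}$ |

Indistinguishability alone cannot explain the last row. The added requests change the law of the traffic in their window by order $N^{-1/2}$ in total variation, and a defender can exploit this against a single attempt. Against a retry, acting on the same evidence costs more than it gains, except when the traffic is exponentially atypical.

**Contributions.**

1. *An exact frontier without exchangeability or disjointness.* For $m\ge K$ and no deadline, we determine the frontier for shared operations, alternative decompositions, and portfolios. Equation (1) is the special case of disjoint tasks.
2. *An exponential limit on the value of state.* Under a deadline and with $m>K$, no causal policy beats that frontier by more than $8e^{-cN}$, where $c>0$ depends only on $m$ and $K$.
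3. *Matching defenses.* We show that the threshold $m=K$, the square-root rate for one attempt, and the linear dependence of the exponent on $N$ are all optimal.

## 2 Background and Related Work

Earlier work shows that permissible answers can be composed into harm and proposes monitors for this pattern. We bound what any such monitor can gain from an unlinkable stream.

### 2.1 Capability composition

Glukhov et al. formalize leakage through composed answers [2], and Jones et al. demonstrate misuse of combinations of safe models [3]. Liao et al. bound the gap between deployed and reference composition risk by a model's excess loss [4]. La Malfa et al. show that a bounded window of prompts is insufficient in general and give conditions for a safe and helpful stateful defender [5]. Their defender sees one interaction, whereas ours sees the merged requests of all users.

We take the threat model, the utility metrics, the private campaign coin, and the retry accounting from Sun et al. [1]. They note that overlapping tasks lead to a hypergraph optimization outside their closed form. Our static benchmark is a standard maximin program over random sets, also used in fair influence maximization [6]. What we add is its optimality among all causal policies when attack roles are statistically visible.

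### 2.2 Stateful defense, retry, and cover traffic

Brown et al. and TwinGate monitor requests across accounts [7, 8]. Hooda et al. derive detection and false-positive tradeoffs for similarity-based stateful defenses [9]. Recent work also studies the limits of monitoring against iterative jailbreaks and distributed model extraction [10, 11].

Two ideas behind our analysis are established. Soltani et al. show that order $\sqrt{\lambda T}$ packets can be inserted covertly into a Poisson stream of rate $\lambda$ over time $T$ [12]. Our square-root upper bound uses the same kind of likelihood-ratio estimate. Lucas et al. observe that randomized decisions help an attacker who can repeat a query [13], as does Equation 7 of [1] for independent attempts. To our knowledge, the threshold $m=K$ and the exponential bound against arbitrary stateful policies are new.

## 3 Problem Formulation and Threat Model

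We follow the model of [1] and make arrival times explicit. This section defines tasks, benign traffic, the two parties, and the metrics.

### 3.1 Tasks and successful decompositions

Let $V$ be a finite set of operations. Each task $h$ in a finite catalogue has one or more *decompositions*, which are nonempty subsets of $V$. Their union is $V_h$. The task succeeds when the attacker acquires every operation of some decomposition. A set $S\subseteq V$ *disrupts* $h$ if it meets every decomposition. We write $\phi_h(S)\in\{0,1\}$ for the indicator of disruption, which is increasing in $S$. Tasks may overlap arbitrarily.

### 3.2 Requests from other users

A *workflow* for operation $i$ has a start time and a *script*. The script lists $R$ requests for $i$, with their bodies, fresh identities, metadata, and time offsets. The first offset is zero, and all offsets are at most $\Delta$. The workflow sends these requests until one is released. It is *denied* if all $R$ are blocked. Requests within a script may be linkable to each other.

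Benign workflows for the operations $i\in V$ start at the points of independent Poisson processes on $[0,\infty)$ with rates $\lambda_i>0$. Their scripts are independent with arbitrary laws $P_i$. Put $\lambda=\sum_i\lambda_i$, $p_i=\lambda_i/\lambda$, and $p(S)=\sum_{i\in S}p_i$. There may also be background traffic that provides no operation and is driven by independent randomness.

### 3.3 Attacker capabilities

The attacker knows the defender's policy. It chooses a task and a window $[s,s+T]$ that must contain all its requests. We call $T$ the *deadline*. It may start at most $m$ workflows per operation, choosing operations and times adaptively from its own Allow/Block feedback. It sees neither the defender's seed nor other users' traffic.

Each attack script for $i$ is a fresh draw from a law $Q_i$, made when the workflow starts. We assume that $Q_i$ has a density $w_i=dQ_i/dP_i$ with

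$$\sup w_i\le K\inf w_i .$$

We call $K$ the *distortion*. Since $w_i$ has mean one, $1/K\le w_i\le K$. Perfect imitation is $K=1$. The attacker of [1], which has the same retry limit as a benign user, corresponds to $m=K=1$.

The *cover* is

$$N=\min_h\Big(\sum_{i\in V_h}\frac1{\lambda_iT}\Big)^{-1}.$$

For tasks with $k$ operations of equal rate $\lambda_0$, it equals $\lambda_0T/k$.

### 3.4 Defender observations and capabilities

A policy is any measurable rule that allows or blocks the current request using a private seed and the complete visible history. That history includes bodies, times, identities, metadata, earlier decisions, and exact operation labels. The defender knows every parameter above, including $Q_i$ and $T$. It is not told the target, the window, or which requests belong to the attacker.

### 3.5 Security and utility metrics

The *workflow denial rate* of a policy, measured when no attack occurs, is

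$$\limsup_{H\to\infty}\frac{E[\text{number of denied benign workflows starting in }[0,H]]}{\lambda H}.$$

Its *request denial rate* is the corresponding upper limit of expected blocked requests divided by expected emitted requests, over the same workflows.

The ASR of a policy is the supremum of the success probability over tasks and attacks. Let $\mathrm{ASR}^*_{m,T}(f)$ be its infimum over policies with workflow denial rate at most $f$. We write $T=\infty$ when the attacker may choose a window of any finite length.

## 4 The Causal Frontier Without Exchangeability

We first define the static benchmark and bound the advantage of any causal policy over it. We then derive exact frontiers and show that the bounds are sharp. The longer proofs are in Appendix A.

### 4.1 Static blocking with shared operations

A static policy draws a random set $S\subseteq V$ and blocks exactly the requests for operations in $S$. Its workflow denial rate is $E\,p(S)$. The best disruption probability it can guarantee is the value of a finite linear program over the law of $S$:

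$$\Gamma(f)=\max\Big\{\min_h E\,\phi_h(S)\ :\ E\,p(S)\le f\Big\}. \tag{2}$$

The *advantage* of unrestricted defense is therefore nonnegative:

$$G_{m,T}(f)=1-\Gamma(f)-\mathrm{ASR}^*_{m,T}(f)\ \ge 0.$$

Suppose each task has one decomposition and these are disjoint. Put $d=\sum_h\min_{i\in V_h}p_i$. Disrupting every task with probability $u$ costs at least $du$, and one common coin attains this cost. Thus $\Gamma(f)=\min\{1,f/d\}$, as in [1].

With overlap, $\Gamma$ can have several slopes. If the tasks are the three pairs from three operations of equal rate, then $\Gamma(f)=\min\{2f,\ f+\tfrac13,\ 1\}$. A portfolio is a single task with many decompositions, and it has $\Gamma(f)=\min\{1,f/d_0\}$, where $d_0$ is the least value of $p(S)$ over disrupting sets.

### 4.2 Retry under a deadline

**Theorem 1 (Frontier without role exchangeability).** *Consider any catalogue, any $f\in[0,1]$, and any finite deadline $T>0$ with $T\ge2m\Delta$.*

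*(a) If $m\ge K$, then*

$$G_{m,T}(f)\le 3m\sqrt{K/N}.$$

*(b) If $m>K$ and $\eta=\min\{1,\ m/K-1\}$, then, with $c=10^{-6}$,*

$$G_{m,T}(f)\le 8\exp\Big(-\frac{c\,\eta^2N}{Km^2}\Big).$$

The advantage is nonincreasing in $m$, so the bounds for a smaller number of workflows also apply to a larger one. The catalogue enters only through $N$.

The attack behind both bounds is nonadaptive. It spreads $m$ workflows for each operation over its window. Its failure probability can be written in terms of the run without an attack, reweighted by a likelihood ratio $L$. The fluctuations of $L$ have order $N^{-1/2}$, which leads to part (a).

Part (b) uses causality. The ratio $L$ is independent of everything the defender did in the preceding window. A defender can therefore profit from $L$ only by changing its behavior between windows, and a change earns an amount proportional to $|L-1|$. However, a defender that changes its behavior serves an operation at some times and denies it at nearby times. When $m>K$, a fixed fraction of the budget spent in this way is wasted. This loss exceeds the gain unless $L$ deviates from one by a constant. Appendices A.1–A.5 give the proof.

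### 4.3 Exact frontiers

**Corollary 1 (No deadline).** *If $m\ge K$, then $\mathrm{ASR}^*_{m,\infty}(f)=1-\Gamma(f)$ for every catalogue. Under a request denial budget $\beta$, the minimum ASR is*

$$1-\Gamma\Big(\frac{\beta}{R-(R-1)\beta}\Big). \tag{3}$$

*Proof.* Let $T\to\infty$ in Theorem 1(a). For (3), we use the accounting of [1]. Suppose that, per workflow and in expectation, $f$ workflows are denied and $B$ requests are blocked. Then $B\ge Rf$, and $1+B-f$ requests are emitted. The blocked fraction is thus at least $Rf/(1+(R-1)f)$, with equality for static policies. Inverting this increasing function gives (3). ∎

For disjoint tasks, (3) is Equation (1). It now holds even when individual requests can be classified far better than chance. For example, let a binary feature have law $(\frac34,\frac14)$ for benign users and $(\frac14,\frac34)$ for the attacker. It identifies either role with 75% accuracy, and $K=9$. With nine workflows per operation, it has no effect on the frontier.

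The exact frontier also survives bursty load that the defender can see and the attacker cannot.

**Corollary 2 (Modulated traffic).** *Suppose that benign arrivals are conditionally Poisson with rates $\lambda_i\rho_i(t)$. Let $\rho$ be a measurable stationary ergodic process in which each $\rho_i$ has mean one and takes values in a fixed interval $[r_i,K'r_i]$. The defender may observe the whole path of $\rho$. If $m\ge KK'$, the conclusions of Corollary 1 hold.*

Appendix A.3 gives the proof.

### 4.4 Defenses that attain the bounds

One task suffices to show sharpness.

**Theorem 2 (Sharpness).** *Let $R=1$, and let the catalogue be one task that needs all of $k\ge2$ operations of equal rate. Fix $u\in(0,1)$, so that $\Gamma(u/k)=u$, and write $G=G_{m,T}(u/k)$.*

*(a) If $m<K$, there are script laws of distortion $K$ such that, for every $T\le\infty$,*

$$G\ge u(1-u)\,\frac{(K-m)^2}{2(K-1)(K+m)}.$$

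*(b) If $m=1$ and $N\ge1$, then $G\ge u(1-u)/(27\sqrt N)$.*

*(c) For every $m$ and every $N\ge1$,*

$$G\ge u(1-u)\exp\big(-\min\{2k,\ (16m\log 4m)^2\}\,N\big).$$

*Parts (b) and (c) hold for all script laws, including $Q_i=P_i$.*

The defense in part (a) serves one operation only for a kind of request that the attacker rarely produces. The defense in part (b) secretly chooses an operation and serves it only when recent demand for the others has been low. Part (c) uses this defense and a sliding-window ledger. Appendix A.6 gives the constructions.

In particular, perfect imitation does not make Equation (1) exact under a deadline. This is consistent with [1], because the added requests are not exchangeable given the history.

## 5 Discussion and Limitations

The results separate three effects of retry. The first $\lceil K\rceil$ workflows cancel imperfect imitation. Any number above $K$ also makes the value of timing and volume evidence exponentially small. Further attack workflows do not move the limiting frontier, since static blocking is unaffected by them. The growth of (3) with $R$ comes from charging for each benign retry.

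Our hypotheses and those of [1] are not nested. Sun et al. allow any stationary arrival process but assume exchangeability. We drop exchangeability and assume Poisson or modulated Poisson arrivals. Some assumption on arrivals is then necessary. Suppose $R=1$ and benign requests are periodic with a hidden uniform phase. A policy that serves an operation only at a phase where it has seen more than $m$ requests for it has zero long-run cost and zero ASR.

Finite distortion excludes features that the attacker can never produce, such as credentials. The budget is an expectation over the defender's seed, as in [1]. We have not optimized the constant in Theorem 1(b), which establishes a rate and is too small for useful numerical predictions. The best exponent constant and the exact rate at $m=K\ge2$ remain open. We report no experiments.

## 6 Conclusion

With Poisson cover traffic and no deadline, randomized static blocking is optimal for every task catalogue once the attacker's workflow budget reaches its imitation distortion. Under a deadline, state can gain order $N^{-1/2}$ against one perfectly imitated attempt, but only $e^{-\Theta(N)}$ against two.

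## References

[1] B. Sun, Z. Zhao, X. Liu, Y. Cao, and C. Xiao. Decomposition attacks across unlinkable identities: Limits of stateful defenses for LLM services. arXiv:2608.17445, 2026.

[2] D. Glukhov, Z. Han, I. Shumailov, V. Papyan, and N. Papernot. Breach by a thousand leaks: Unsafe information leakage in "safe" AI responses. ICLR, 2025.

[3] E. Jones, A. Dragan, and J. Steinhardt. Adversaries can misuse combinations of safe models. ICML, 2025.

[4] D. Liao, Y. Wang, F. Shi, and Y. Yu. Cross-session decomposition attacks: Scaling risk and intent-aligned retrieval defense. arXiv:2608.27945, 2026.

[5] E. La Malfa et al. Reflections and fragments: Securing LLMs against sequential mosaic attacks. arXiv:2610.05346, 2026.

[6] R. Becker, G. D'Angelo, S. Ghobadi, and H. Gilbert. Fairness in influence maximization through randomization. arXiv:2010.03438, 2020.

[7] D. Brown et al. Stateful online monitoring catches distributed agent attacks. arXiv:2605.31593, 2026.

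[8] B. Sun, C. Li, Y. Yang, Y. Wang, and C. Xiao. TwinGate: Stateful defense against decompositional jailbreaks in untraceable traffic via asymmetric contrastive learning. arXiv:2604.27861, 2026.

[9] A. Hooda et al. Theoretically principled trade-off for stateful defenses against query-based black-box attacks. arXiv:2307.16331, 2023.

[10] I. Sabolić et al. Clustering-based stateful defences won't prevent iterative jailbreaking. arXiv:2611.35163, 2026.

[11] S. C. Khilar. The limits of query monitoring against distributed model extraction. arXiv:2610.13083, 2026.

[12] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr. Covert communications on Poisson packet channels. arXiv:1610.00381, 2016.

[13] K. Lucas et al. Randomness in ML defenses helps persistent attackers and hinders evaluators. arXiv:2302.13464, 2023.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

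## Appendix A: Proofs and Formal Details

We first express the outcome of a scheduled attack through the run without an attack. We then construct a static policy from that run and compare the two. The final subsections supply a concentration bound and the matching defenses.

In A.1–A.4, fix a policy with workflow denial rate at most $f$. Assume $m\ge K$ and $T\ge2m\Delta$, and put

$$\tau=\frac Tm,\qquad \mu_i=\frac{\lambda_i\tau}2,\qquad \sigma^2=\frac{2Km^2}N,\qquad \eta=\min\{1,\ m/K-1\}.$$

By the definition of $N$, every task satisfies

$$\sum_{i\in V_h}\frac1{\mu_i}\ \le\ \sum_{i\in V_h}\frac{mK}{\mu_i}\ \le\ \sigma^2. \tag{4}$$

### A.1 A scheduled attack

The *slot* at time $t$ is $[t,t+\tau/2)$. The scheduled attack on $h$ at time $s$ starts one workflow for each $i\in V_h$ in each of the slots at $s,s+\tau,\dots,s+(m-1)\tau$. Start times are independent and uniform within their slots. Since $\Delta\le\tau/2$, every workflow starting in these slots ends before $s+T$.

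The following variables refer to the run without an attack. Among the workflows for $i$ that start in the slot at $t$, let $n_i(t)$ be their number, $b_i(t)$ the number denied, and $W_i(t)$ the sum of $w_i$ over their scripts. Let $y_i(t)=b_i(t)/n_i(t)$, with $0/0=0$. Define

$$\bar y_i(s)=\frac1m\sum_{j=0}^{m-1}y_i(s+j\tau),\qquad z_i(s)=\bar y_i(s)^{1+\eta},\qquad L_h(s)=\prod_{i\in V_h}\prod_{j=0}^{m-1}\frac{W_i(s+j\tau)}{\mu_i}.$$

The factors of $L_h(s)$ are independent, with mean one and variance at most $K/\mu_i$. Given the run, let $Z(s)\subseteq V$ contain each $i$ independently with probability $z_i(s)$. When $Z(s)$ and $Z(s-T)$ appear together, they use independent auxiliary coins.

**Lemma 1 (Insertion).** *The scheduled attack on $h$ at time $s$ fails with probability at most $E[L_h(s)\,\phi_h(Z(s))]$.*

*Proof.* We use the multivariate Mecke equation [14, Theorem 4.4]. For a Poisson process $\Xi$ with σ-finite intensity $\nu$ and a measurable $g\ge0$, it states

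$$E\sum_{\substack{x_1,\dots,x_r\in\Xi\\ \text{distinct}}}g(x_1,\dots,x_r,\Xi)=\int E\,g\Big(x_1,\dots,x_r,\ \Xi+\sum_{a}\delta_{x_a}\Big)\,\nu^r(dx).$$

Condition on the policy seed and the background randomness. The run is then a function of the configuration of workflows. Let $\Xi$ be the benign configuration, whose intensity on operation $i$ is $\lambda_i\,dt\,P_i(d\omega)$.

Use one argument $x_{ij}$ for each $i\in V_h$ and $0\le j<m$. Let $g$ vanish unless each $x_{ij}$ is a workflow for $i$ in the slot at $s+j\tau$. In that case, writing $\omega_{ij}$ for its script, set

$$g=\prod_{i,j}\frac{w_i(\omega_{ij})}{\mu_i}\cdot\phi_h\big(\{i\in V_h:\ x_{ij}\text{ is denied for every }j\}\big).$$

Denial is evaluated in the run on the configuration supplied to $g$. The factor $w_i/\mu_i$ converts the intensity on a slot into the law of an attack workflow. Hence the right side of the Mecke equation is the failure probability.

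If $L_h(s)=0$, the sum on the left vanishes. Otherwise, select one benign workflow for each pair $(i,j)$, independently and with probability proportional to $w_i$. Let $Z'$ be the set of operations whose $m$ selected workflows are all denied. The sum on the left equals $L_h(s)\,E[\phi_h(Z')\mid\text{run}]$.

In a slot with denied fraction $y$, the selected workflow is denied with probability at most

$$\frac{Ky}{Ky+1-y}\le y^{1/K}.$$

The first expression follows from the distortion bound. For $y>0$, the inequality is Bernoulli's inequality $(1+(1/y-1)/K)^K\ge1/y$. By the inequality of arithmetic and geometric means,

$$P(i\in Z'\mid\text{run})\le\prod_j y_i(s+j\tau)^{1/K}\le\bar y_i(s)^{m/K}\le z_i(s).$$

Given the run, both $Z'$ and $Z(s)$ have independent coordinates. Since $\phi_h$ is increasing, the lemma follows. ∎

### A.2 Time averages and static comparison

The policy need not be stationary, so we average over the start of the window. For a quantity $U(s)$ with bounded expectation, write

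$$\langle U\rangle=\lim_{H\to\infty}\frac1H\int_T^{T+H}E\,U(s)\,ds.$$

We take the limit along one sequence on which the finitely many averages used below all converge. Shifting $s$ by a fixed amount in $[-T,T]$ does not change an average. In particular, $\langle\bar y_i\rangle=\langle y_i\rangle$.

Put $x_i=\langle b_i\rangle/\mu_i$. Each denied workflow contributes to $b_i(s)$ for a set of $s$ of length at most $\tau/2$. Therefore

$$\sum_i p_ix_i\le f. \tag{5}$$

**Lemma 2 (Static comparison).** *Let $S(s)\subseteq V$ be random sets with $\langle\mathbf 1\{i\in S\}\rangle\le x_i+e_i$ for all $i$, where $e_i\ge0$. Then some task $h$ satisfies*

$$\langle\phi_h(S)\rangle\le\Gamma(f)+\sum_{i\in V_h}e_i.$$

*Proof.* Draw a set from the time-averaged law of $S$. For each $i$ whose marginal probability exceeds $x_i$, delete $i$ using an independent coin chosen to reduce that marginal to $x_i$. The unconditional probability of deleting $i$ is at most $e_i$. By (5), the resulting set is feasible in (2). It therefore disrupts some task $h$ with probability at most $\Gamma(f)$. The deletions change $\phi_h$ with probability at most $\sum_{i\in V_h}e_i$. ∎

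By Lemma 1, the policy has ASR at least $1-\langle L_h\phi_h(Z)\rangle$ for every $h$. It remains to bound this average for one task.

### A.3 Proofs of Theorem 1(a) and Corollary 2

We show that $G_{m,T}(f)\le2\sigma$, which is at most $3m\sqrt{K/N}$. We may assume $\sigma\le1$. Put $\epsilon=\sigma/2$. Since $b_i=y_in_i$ and $0\le y_i\le1$,

$$(1-\epsilon)y_i\le\frac{b_i}{\mu_i}+\Big(1-\frac{n_i}{\mu_i}-\epsilon\Big)_+\le\frac{b_i}{\mu_i}+\frac{(1-n_i/\mu_i)^2}{4\epsilon}.$$

Let $S=Z$ with probability $1-\epsilon$, and let $S=\varnothing$ otherwise. Since $z_i\le\bar y_i$ and $n_i$ is Poisson with mean $\mu_i$, Lemma 2 applies with $e_i=1/(4\epsilon\mu_i)$. By (4), some task satisfies

$$\langle\phi_h(Z)\rangle\le\langle\phi_h(S)\rangle+\epsilon\le\Gamma(f)+\frac{\sigma^2}{4\epsilon}+\epsilon=\Gamma(f)+\sigma.$$

Also $\operatorname{Var}L_h\le e^{\sigma^2}-1$ by (4), so $E(L_h-1)_+=\frac12E|L_h-1|\le\sigma$. Thus $\langle L_h\phi_h(Z)\rangle\le\Gamma(f)+2\sigma$. ∎

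For Corollary 2, condition on $\rho$ and give a workflow with start time $t$ and script $\omega$ the weight $w_i(\omega)/\rho_i(t)$. These weights are at most $KK'$, and any two for the same operation have ratio at most $KK'$. Divided by $\mu_i$, they again convert the benign intensity on a slot into the law of an attack workflow. Lemma 1 therefore holds with these weights, with $KK'$ in place of $K$, and with $\eta=0$.

The factors of $L_h$ are conditionally independent, with mean one and variance at most $KK'/\mu_i$. Hence $E(L_h-1)_+\to0$ as $T\to\infty$, uniformly in $s$. Next, $y_i\le b_i/\mu_i+|1-n_i/\mu_i|$. The quantity $e_i=E|1-n_i/\mu_i|$ does not depend on the slot. It tends to zero by the mean ergodic theorem and the conditional Poisson variance of $n_i$. Lemma 2 with $S=Z$ now gives ASR at least $1-\Gamma(f)-o(1)$. Static policies still cost $E\,p(S)$, and the request accounting is unchanged. ∎

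### A.4 Proof of Theorem 1(b)

Here $m>K$, so $m\ge2$ and $0<\eta\le1$. Put

$$\epsilon=\eta/42,\qquad \psi(L)=E\big(|L-1|-\epsilon\big)_+ .$$

A superscript minus denotes the preceding window: $U^-(s)=U(s-T)$.

Every workflow counted by $\bar y_i^-(s)$ ends before time $s$. By causality, the variables $\bar y_i^-(s)$ and $Z^-(s)$ are therefore independent of the start times and scripts of the benign workflows that start at or after $s$. We use this through one inequality. If $U,U'\in[0,1]$, and $L$ has mean one and is independent of $U'$, then

$$\big|E[(L-1)U]\big|=\big|E[(L-1)(U-U')]\big|\le\epsilon\,E|U-U'|+\psi(L). \tag{6}$$

To measure change between windows, define $D(a,b)=a(1-b)+b(1-a)$ for $a,b\in[0,1]$. This is the probability that independent Bernoulli variables with means $a$ and $b$ differ. It is therefore at least $|a-b|$ and satisfies the triangle inequality. It is also affine in each argument. Put

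$$v_i=\langle\bar y_i(1-\bar y_i)\rangle,$$

so that $\langle D(\bar y_i,\bar y_i)\rangle=2v_i$.

**Lemma 3 (Change requires partial blocking).** $\langle D(\bar y_i^-,\bar y_i)\rangle\le14v_i$.

*Proof.* Omit the index $i$. Let $r=\lfloor m/2\rfloor$ and $\theta=r/m\in[\frac13,\frac12]$. Let $a$ be the mean of $y$ over the last $r$ slots of the preceding window. Let $a'$ be its mean over the first $m-r$ slots of the current window. Then $y^\circ=\theta a+(1-\theta)a'$ equals $\bar y(s-r\tau)$. Expanding $D$ and discarding nonnegative terms gives

$$D(\bar y^-,\bar y^-)\ge\theta D(\bar y^-,a),\qquad D(y^\circ,y^\circ)\ge2\theta(1-\theta)D(a,a'),\qquad D(\bar y,\bar y)\ge(1-\theta)D(a',\bar y).$$

Each left side has average $2v$. By the triangle inequality,

$$\langle D(\bar y^-,\bar y)\rangle\le2v\Big(\frac1\theta+\frac1{2\theta(1-\theta)}+\frac1{1-\theta}\Big)=\frac{3v}{\theta(1-\theta)}\le14v.\qquad∎$$

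We now define the comparison set. Using an independent coin, let

$$S=\begin{cases}Z\cup Z^-&\text{with probability }2\epsilon,\\ Z&\text{with probability }1-2\epsilon.\end{cases}$$

We show that $S$ costs almost no more than the policy and disrupts every task almost as often.

**Cost.** Let $\psi_i=\psi(n_i/\mu_i)$, which does not depend on the slot. For each $j$, apply (6) with $L=n_i(s+j\tau)/\mu_i$, $U=y_i(s+j\tau)$, and $U'=\bar y_i^-(s)$. Here $LU=b_i(s+j\tau)/\mu_i$. Bound $|U-U'|$ by $D(U',U)$, and average over $j$ and $s$. Since $D$ is affine in $U$, Lemma 3 gives

$$\langle\bar y_i\rangle\le x_i+14\epsilon v_i+\psi_i. \tag{7}$$

By concavity, $y^\eta\le1-\eta(1-y)$ on $[0,1]$. Hence

$$\langle z_i\rangle\le\langle\bar y_i\rangle-\eta v_i. \tag{8}$$

Moreover, $z_i^-\le\bar y_i^-$ and $1-z_i\le1-\bar y_i^2\le2(1-\bar y_i)$. Since $\langle\bar y_i^-\rangle=\langle\bar y_i\rangle$, it follows that

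$$\langle z_i^-(1-z_i)\rangle\le2\langle\bar y_i^-(1-\bar y_i)\rangle=\langle D(\bar y_i^-,\bar y_i)\rangle\le14v_i. \tag{9}$$

Combining (7)–(9) and using $42\epsilon=\eta$, we obtain

$$\langle\mathbf 1\{i\in S\}\rangle=\langle z_i\rangle+2\epsilon\langle z_i^-(1-z_i)\rangle\le x_i+(42\epsilon-\eta)v_i+\psi_i=x_i+\psi_i. \tag{10}$$

**Disruption.** Fix a task $h$, and put $\Phi=\phi_h(Z)$. Since $\phi_h$ is increasing,

$$|\Phi-\Phi^-|=2\max\{\Phi,\Phi^-\}-\Phi-\Phi^-\le2\phi_h(Z\cup Z^-)-\Phi-\Phi^-.$$

Apply (6) with $L=L_h$, $U=\Phi$, and $U'=\Phi^-$. The law of $L_h(s)$ does not depend on $s$, and $\langle\Phi^-\rangle=\langle\Phi\rangle$. Therefore

$$\langle L_h\Phi\rangle\le(1-2\epsilon)\langle\Phi\rangle+2\epsilon\langle\phi_h(Z\cup Z^-)\rangle+\psi(L_h)=\langle\phi_h(S)\rangle+\psi(L_h). \tag{11}$$

**The remaining error.** By (10), (11), and Lemma 2,

$$G_{m,T}(f)\le\max_h\Big\{\psi(L_h)+\sum_{i\in V_h}\psi_i\Big\}. \tag{12}$$

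The right side no longer involves the policy. Put $A=\epsilon^2/(144\sigma^2)$. If $A<1$, the bound $G_{m,T}(f)\le8e^{-A}$ is trivial, so assume $A\ge1$.

The function $t^{-1}e^{-1/t}$ is increasing on $(0,1]$. Thus, for positive numbers $t_a$,

$$\sum_a t_a\le t\le1\quad\Longrightarrow\quad\sum_a e^{-1/t_a}\le e^{-1/t}. \tag{13}$$

Lemma 4 below and (4) give $\psi(L_h)\le4e^{-A}$. The same lemma with unit weights gives $\psi_i\le4\exp(-\epsilon^2\mu_i/144)$ for $i\in V_h$. By (4) and (13), these terms sum to at most $4e^{-A}$. Hence $G_{m,T}(f)\le8e^{-A}$. Finally,

$$A=\frac{\eta^2N}{508032\,Km^2}\ge\frac{10^{-6}\,\eta^2N}{Km^2}.\qquad∎$$

### A.5 Concentration of the likelihood ratio

The following Chernoff estimate has no dependence on the number of factors.

**Lemma 4.** *Let $L=\prod_aY_a$ be a finite product of independent variables. Suppose $\mu_aY_a$ is the sum of a Poisson$(\mu_a)$ number of i.i.d. weights in $[0,K]$ with mean one. Put $\gamma=\sum_aK/\mu_a$. If $0<\epsilon\le1$ and $144\gamma\le\epsilon^2$, then*

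$$E\big(|L-1|-\epsilon\big)_+\le4\exp\Big(-\frac{\epsilon^2}{144\gamma}\Big).$$

*Proof.* Put $\xi_a=Y_a-1$ and $\gamma_a=K/\mu_a$. A weight $w$ has $Ew^2\le K$, and $e^x-1-x\le x^2$ for $|x|\le1$. Thus

$$\log Ee^{t\xi_a}=\mu_aE\big[e^{tw/\mu_a}-1-tw/\mu_a\big]\le t^2\gamma_a\qquad\text{if }|t|\gamma_a\le1. \tag{14}$$

For the upper tail, take $t=\epsilon/(4\gamma)\ge1$ and use $L\le\exp(\sum_a\xi_a)$:

$$E(L-1-\epsilon)_+\le(1+\epsilon)^{1-t}EL^t\le2e^{-t\epsilon/2+t^2\gamma}=2e^{-\epsilon^2/(16\gamma)}.$$

For the lower tail, (14) with $t=-1/(4\gamma_a)$ gives $P(\xi_a<-\frac12)\le e^{-1/(16\gamma_a)}$. By (13), the probability that some $\xi_a$ is below $-\frac12$ is at most $e^{-1/(16\gamma)}$.

Next, for $t\ge1$ and $\xi\ge-\frac12$,

$$(1+\xi)^{-t}\le\cosh(6t\xi)-t\xi.$$

Indeed, the two sides have the same value and derivative at zero, and their second derivatives satisfy

$$t(t+1)(1+\xi)^{-t-2}\le2t^2e^{6t|\xi|}\le36t^2\cosh(6t\xi).$$

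The function $\cosh(6t\xi)-t\xi$ is also positive for $\xi<-\frac12$. Take $t=\epsilon/(72\gamma)\ge1$. Since $E\xi_a=0$, (14) yields

$$E\big[Y_a^{-t};\ \xi_a\ge-\tfrac12\big]\le E\cosh(6t\xi_a)\le e^{36t^2\gamma_a}.$$

By independence and Markov's inequality,

$$P\big(L\le1-\epsilon\text{ and every }\xi_a\ge-\tfrac12\big)\le e^{-t\epsilon+36t^2\gamma}=e^{-\epsilon^2/(144\gamma)}.$$

Since $E(1-\epsilon-L)_+\le P(L\le1-\epsilon)$, adding the three bounds proves the lemma. ∎

### A.6 Proof of Theorem 2

Let $\lambda_0$ be the common rate, so $\lambda_0T=kN$. Since $R=1$, benign requests form Poisson processes whatever the policy does.

Say that a policy has *gain* $g$ if, for some $a\in[0,1]$, its denial rate is at most $a/k$ and every attack fails with probability at least $a+g$. Such a policy implies

$$G\ge u(1-u)g. \tag{15}$$

To see this, put $\kappa=u(1-u)$. Run the policy with probability $\kappa$, always block operation 1 with probability $u-\kappa a$, and otherwise block nothing. These probabilities are valid because $\kappa\le\min\{u,1-u\}$. The mixture costs at most $u/k$ and stops every attack with probability at least $u+\kappa g$. It therefore suffices to exhibit the gains.

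**Part (a).** Let $\theta=(K-m)/(2(K-1))$. Use two visible kinds of script, *rare* and *common*, with benign probabilities $\theta$ and $1-\theta$. Give them densities $2/(K+m)$ and $2K/(K+m)$, respectively. These have mean one and ratio $K$.

Block exactly the common requests for operation 1. The cost is $(1-\theta)/k$. An attack needs a rare draw for operation 1, so it succeeds with probability at most $2m\theta/(K+m)$. The gain is $\theta(K-m)/(K+m)$, as claimed.

**The quiet-period policy.** Draw a secret operation $J$ uniformly, and fix an integer threshold $\ell$. Allow every request for the other operations. Allow a request for $J$ at time $t$ exactly when $t\ge T$ and at most $\ell$ requests for the other operations have been received in $[t-T,t]$.

Let $F$ be the distribution function of a Poisson variable $X$ with mean $\mu=k(k-1)N$, and put $\delta=F(\ell)$. The benign processes are independent, so the denial rate is $(1-\delta)/k$. We claim that

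$$\mathrm{ASR}\le\frac mk\sum_{r=0}^{k-1}F(\ell-r). \tag{16}$$

Fix the attacker's randomness, and consider the schedule it follows if every request is allowed. Order the operations by first appearance in this schedule, placing absent ones last. The number $r$ of operations preceding $J$ is uniform on $\{0,\dots,k-1\}$. The real attack follows this schedule until its first request for $J$, and it fails if there is no such request.

Now fix $J$. Until a request for $J$ is released, the feedback is Block on $J$ and Allow elsewhere. The attacker's at most $m$ candidate times for $J$ are thus fixed independently of the benign traffic. At each such time $t$, the attacker has itself placed at least $r$ requests for other operations in $[t-T,t]$. Release requires $t\ge T$ and a benign count of at most $\ell-r$. A union bound proves (16).

We also use a point estimate. For integers $1\le j\le\mu$, the bounds $j!\le e\sqrt j\,(j/e)^j$ and $\log(j/\mu)\le j/\mu-1$ give

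$$P(X=j)\ge e^{-1}\mu^{-1/2}\exp\big(-(\mu-j)^2/\mu\big). \tag{17}$$

**Part (b).** Take $\ell=\lfloor\mu\rfloor$ and $q=\lfloor k/2\rfloor\ge k/3$. At least half of the terms in (16) have $r\ge q$. With $m=1$, the gain is therefore at least $\frac12P(\ell-q<X\le\ell)$. This event contains $q$ positive integers $j$, each with $(\mu-j)^2/\mu\le q^2/\mu\le\frac12$. By (17), the gain is at least

$$\frac{q\,e^{-3/2}}{2\sqrt\mu}\ge\frac{e^{-3/2}}{6\sqrt N}\ge\frac1{27\sqrt N}.$$

**Part (c).** First consider the *sliding-window ledger*. It blocks a request for $i$ at time $t$ exactly when every other operation has already been released in $[t-T,t]$. No window of length $T$ then contains releases of all $k$ operations, so every attack fails.

At any time, at most one operation would be blocked, since otherwise all $k$ would have been released in one window. None would be blocked if operations 1 and 2 had no requests in the preceding time $T$. That event has probability at least $e^{-2kN}$. By the Mecke equation with one point, the denial rate is at most $(1-e^{-2kN})/k$. The ledger thus has gain $e^{-2kN}$.

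Put $k_0=16m\log4m>22$. It remains to obtain gain $e^{-k_0^2N}$. The ledger does so when $k<k_0$. For $k\ge k_0$, use the quiet-period policy with

$$q=\Big\lfloor\frac k{4m}\Big\rfloor\ge\frac k{8m},\qquad \zeta=\frac{\log4m}q\le\frac{k_0}{2k}\le\frac12,\qquad \ell=\lfloor(1-\zeta)\mu\rfloor.$$

For $1\le j\le\ell$, we have $P(X=j-1)/P(X=j)=j/\mu\le1-\zeta$. Hence $F(\ell-q)\le e^{-\zeta q}\delta=\delta/(4m)$. By (16),

$$\mathrm{ASR}\le\frac{mq}k\,\delta+\frac\delta4\le\frac\delta2,$$

so the gain is at least $\delta/2$.

Since $\mu>500$, the $\lceil\sqrt\mu\rceil$ largest integers not exceeding $\ell$ are positive. Each satisfies $\mu-j\le\zeta\mu+2\sqrt\mu$. Summing (17) over them and using $\zeta^2\mu\le k_0^2N/4$ gives

$$\frac\delta2\ge\frac12e^{-9-2\zeta^2\mu}\ge e^{-10-k_0^2N/2}\ge e^{-k_0^2N}.$$

Together with (15), this proves part (c). ∎
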